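# A Short Proof of Finiteness and Correctness for the Multiobjective Primal-Dual Simplex Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Ehrgott, Puerto and Rodríguez-Chía proved that their primal-dual simplex algorithm, started from a dual solution feasible for all weights, solves every weighted sum problem of a feasible, nondegenerate multiobjective linear program in finitely many steps. We derive this theorem from one observation: two consecutive dual steps can be replaced by a single straight one. As in the original proof, nondegeneracy refers to the restricted primal problems. An example shows that nondegeneracy of the original constraints alone is not enough. The same observation covers degenerate problems when the directions are chosen lexicographically.

**Keywords** Multiobjective linear programming · Primal-dual simplex algorithm · Finite termination

## 1 Introduction

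The primal-dual method for linear programming goes back to Dantzig, Ford and Fulkerson [1]. Its standard finiteness proof [2, 3] follows a solution of the restricted primal problem from one iteration to the next. One shows that the columns used by this solution stay admissible, that a column of negative reduced cost becomes admissible, and that a nondegenerate pivot on the new column lowers the objective value.

Ehrgott, Puerto and Rodríguez-Chía [4] extended the method to multiobjective linear programs (MOLP), and a version for biobjective network flows followed in [5]. The algorithm of [4] treats all weighted sums of the objectives together and subdivides the weight space as it proceeds. The main result, [4, Theorem 3.1], states that it is finite and correct under nondegeneracy. The proof first shows that the dual solutions are affine in the weights. It then bounds the branching by means of polyhedral subdivisions and lower envelopes, applies the pivoting argument along each branch, and appeals to the correctness of the single objective method. We know of no other proof of this theorem.

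A second line of work concerns finite steepest ascent methods for linear programs, see [6, 7]. Closest to our argument is that of De Loera, Hemmecke and Lee [8, Lemma 5], who build on work of Edmonds, Karp and Bland. They combine two consecutive steepest-descent augmentations to show that the steepness never increases. Borgwardt and Viss [9] carry this over to polyhedra in general form.

In this paper we borrow the device of combining two steps and use it to prove the theorem of [4]. The shortcut across two dual steps is a feasible solution of the first restricted dual, different from the one chosen. Under nondegeneracy that problem has only one optimal solution, so the shortcut is strictly worse, and hence so is the second direction. The quantity that decreases is the same as in the classical proof. However, no primal solution is carried between iterations, no entering column is identified, and no pivot is analyzed. The proof also needs no information on how the iterates depend on the weights, and no theorem about the single objective algorithm.

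Sections 2 and 3 contain the complete proof. Section 4 explains the nondegeneracy hypothesis by an example, and Sect. 5 treats degenerate problems and variants of the algorithm.

## 2 Multiobjective Linear Programming

Let $A\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$, and let $b\in\mathbb R^m$ and $c^1,\dots,c^k\in\mathbb R^n$. The MOLP asks to minimize the $k$ functions $(c^i)^Tx$ over
$$X=\{x: Ax=b,\ x\ge0\}.$$
As in [4], we assume $X\neq\emptyset$. We also take $b\ge0$, after changing the signs of rows if necessary. This usual normalization serves only to make the restricted primal problems feasible, which the algorithm presupposes.

For a weight $\lambda$ in $\Lambda=\{\lambda\in\mathbb R^k:\lambda\ge0,\ \sum_i\lambda_i=1\}$, put $c(\lambda)=\sum_i\lambda_ic^i$. The weighted sum problem and its dual are
$$
\begin{array}{ll}
(\mathrm P(\lambda)) & \min\{c(\lambda)^Tx: x\in X\},\\[2pt]
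(\mathrm D(\lambda)) & \max\{u^Tb: u^Ta_j\le c_j(\lambda),\ j=1,\dots,n\}.
\end{array}
$$
The *tight set* of a feasible solution $u$ of $\mathrm D(\lambda)$ is $\{j:u^Ta_j=c_j(\lambda)\}$. For $Q\subseteq\{1,\dots,n\}$, the restricted primal and its dual are
$$
\begin{array}{ll}
(\mathrm{RP}(Q)) & \min\{\mathbf 1^Ty: Ax+y=b,\ x,y\ge0,\ x_j=0\text{ for }j\notin Q\},\\[2pt]
(\mathrm{DRP}(Q)) & \max\{w^Tb: w\le\mathbf 1,\ w^Ta_j\le0\text{ for }j\in Q\},
\end{array}
$$
where $\mathbf 1=(1,\dots,1)^T$.

We use only the following basic facts of linear programming [2].

- A feasible minimization problem in standard form that is bounded below has an optimal solution which is *basic*, that is, whose positive components belong to linearly independent columns. Its dual has an optimal solution of the same value.
- Feasible primal and dual solutions are both optimal if and only if the dual constraint of every positive primal variable holds with equality (complementary slackness).

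Problem $\mathrm{RP}(Q)$ has the feasible solution $(0,b)$ and is bounded below by $0$. Hence $\mathrm{RP}(Q)$ and $\mathrm{DRP}(Q)$ attain a common optimal value $z(Q)\ge0$.

We call the MOLP *nondegenerate* if every basic feasible solution of
$$Ax+y=b,\qquad x,y\ge0 \tag{1}$$
has $m$ positive components. The term is not defined in [4], but the proof there applies it to the bases of the restricted primals, which are the bases of (1). Section 4 shows that the theorem would be false if the term referred to $X$ alone. We need the hypothesis only through the following standard consequence.

**Lemma 2.1** *If the MOLP is nondegenerate, then each* $\mathrm{DRP}(Q)$ *has exactly one optimal solution.*

*Proof* A basic optimal solution of $\mathrm{RP}(Q)$ has $m$ positive components. By complementary slackness, all optimal solutions of $\mathrm{DRP}(Q)$ satisfy the corresponding $m$ linearly independent equations. □

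## 3 The Primal-Dual Simplex Algorithm and Its Analysis

We first recall the algorithm of [4]. It works on *nodes* $(S,u,Q)$. Here $S\subseteq\Lambda$ is nonempty and, for every $\lambda\in S$, the vector $u(\lambda)$ is feasible for $\mathrm D(\lambda)$ and has tight set $Q$.

Suppose that $w$ is feasible for $\mathrm{DRP}(Q)$ and that $w^Ta_j>0$ for some $j$. For $\lambda\in S$, put
$$
\varepsilon(\lambda)=\min\left\{\frac{c_j(\lambda)-u(\lambda)^Ta_j}{w^Ta_j}: w^Ta_j>0\right\},\qquad u'(\lambda)=u(\lambda)+\varepsilon(\lambda)w. \tag{2}
$$
Thus $\varepsilon(\lambda)$ is the largest step from $u(\lambda)$ in direction $w$ that preserves feasibility for $\mathrm D(\lambda)$. It is positive, because $w^Ta_j>0$ only for $j\notin Q$.

**Algorithm 3.1** (Ehrgott, Puerto and Rodríguez-Chía [4])

*Input* A nonempty set $\bar\Lambda\subseteq\Lambda$ and a vector $\bar u$ feasible for $\mathrm D(\lambda)$ for all $\lambda\in\bar\Lambda$.

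*Step 1* Group the weights in $\bar\Lambda$ by the tight set of $\bar u$. Put the resulting nodes, the *roots*, on a list $\mathcal L$.

*Step 2* While $\mathcal L\ne\emptyset$, remove any node $(S,u,Q)$ from $\mathcal L$ and find an optimal solution $(x,y)$ of $\mathrm{RP}(Q)$.

- (a) If $z(Q)=0$, output $(S,x)$.
- (b) Otherwise, find an optimal solution $w$ of $\mathrm{DRP}(Q)$, the *direction* of the node. If $w^Ta_j\le0$ for all $j$, stop and report infeasibility.
- (c) Otherwise, compute $u'$ by (2) and group the weights in $S$ by the tight set of $u'(\lambda)$. Add the resulting nodes $(S',u',Q')$, the *children*, to $\mathcal L$.

In [4] the groups in (c) are described as the sets on which the minimizing indices in (2) are constant. These are the same groups, since the new tight set consists of the minimizing indices and the fixed set $\{j\in Q:w^Ta_j=0\}$, which is disjoint from them. A variant in which the groups overlap at ties is covered in Sect. 5.

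The proof rests on the next lemma, which does not require nondegeneracy.

**Lemma 3.1** *Suppose that case* (c) *occurs at a node with tight set $Q$ and direction $w$, and again at one of its children, with direction $w'$. Then $w'\ne w$, and $w+t(w'-w)$ is feasible for* $\mathrm{DRP}(Q)$ *for some $t>0$.*

*Proof* Fix a weight $\lambda$ of the child. The two steps give three feasible solutions of $\mathrm D(\lambda)$,
$$u,\qquad u+\varepsilon w,\qquad u''=u+\varepsilon w+\varepsilon'w',$$
with $\varepsilon,\varepsilon'>0$. Since the first step was the largest possible, $w'\neq w$. Consider the shortcut
$$v=\frac{u''-u}{\varepsilon+\varepsilon'}=w+\frac{\varepsilon'}{\varepsilon+\varepsilon'}\,(w'-w).$$
It is a convex combination of $w$ and $w'$, so $v\le\mathbf 1$. For $j\in Q$ we have $(u'')^Ta_j\le c_j(\lambda)=u^Ta_j$, so $v^Ta_j\le0$. □

**Theorem 3.1** *Let the MOLP be feasible and nondegenerate. Then Algorithm 3.1 stops after finitely many iterations. The sets $S$ in its output partition $\bar\Lambda$, and for each output pair $(S,x)$ the point $x$ is optimal for* $\mathrm P(\lambda)$ *for all $\lambda\in S$. In particular, for $\bar\Lambda=\Lambda$ the output solves* $\mathrm P(\lambda)$ *for every $\lambda\in\Lambda$.*

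*Proof* (i) *Finiteness.* In the situation of Lemma 3.1, the point $w+t(w'-w)$ is feasible for $\mathrm{DRP}(Q)$ and differs from $w$. By Lemma 2.1 its objective value is strictly smaller than that of $w$. Hence, if $Q'$ is the tight set of the child,
$$z(Q')=(w')^Tb<w^Tb=z(Q).$$
So along any branch the nodes that have children have distinct tight sets, and there are at most $2^n$ of them. By construction, the roots have distinct tight sets, and so do the children of any one node. Depth and branching are therefore bounded, and only finitely many nodes are created. Each iteration removes one of them from $\mathcal L$.

(ii) *Correctness.* The algorithm cannot stop in (b), since any $x\in X$ would then give $0<w^Tb=w^TAx\le0$. It thus ends with $\mathcal L=\emptyset$. After each iteration the sets in $\mathcal L$ and in the output together partition $\bar\Lambda$, so at the end the output sets do.

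If $(S,x)$ is output, then $y=0$. Hence $x\in X$, and $x$ vanishes outside $Q$. For each $\lambda\in S$, the set $Q$ is the tight set of the dual feasible solution $u(\lambda)$. By complementary slackness, $x$ is optimal for $\mathrm P(\lambda)$. □

The proof uses nondegeneracy only to ensure that the restricted duals actually solved have unique optimal solutions. It is therefore enough that each of the corresponding restricted primals has one nondegenerate basic optimal solution.

## 4 Illustrative Example

The following example shows why the hypothesis has to concern system (1), and not only $X$. It resembles the well-known infinite runs of the Ford–Fulkerson method (see [3]). Let
$$
A=\begin{pmatrix}2&0&1\\0&2&1\\1&1&0\end{pmatrix},\qquad
b=\begin{pmatrix}3\\3\\2\end{pmatrix},\qquad
c^1=\begin{pmatrix}0\\1\\0\end{pmatrix},\qquad
c^2=\begin{pmatrix}0\\2\\0\end{pmatrix}.
$$
The matrix $A$ is nonsingular, and $X$ consists of the single nondegenerate vertex $(1,1,1)^T$. In contrast, (1) has a basic feasible solution whose only positive components are $x_3=3$ and $y_3=2$.

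If $3\in Q$, every feasible solution of $\mathrm{DRP}(Q)$ satisfies $w^Tb=3(w_1+w_2)+2w_3\le2$. The vectors $p=(-1,1,1)^T$ and $q=(1,-1,1)^T$ have objective value $2$, and
$$p^TA=(-1,3,0),\qquad q^TA=(3,-1,0).$$
Thus $p$ is optimal for $\mathrm{DRP}(\{1,3\})$ and $q$ is optimal for $\mathrm{DRP}(\{2,3\})$. Both are even vertices of the respective feasible sets.

Start with $\bar\Lambda=\Lambda$ and $\bar u=0$. The vector of dual slacks $c(\lambda)^T-u^TA$ is $(0,\sigma,0)$, where $\sigma=\lambda_1+2\lambda_2>0$. If the algorithm chooses $p$ and $q$ alternately, the slacks change as follows:
$$
(0,\sigma,0)\xrightarrow{\ p\ }(\sigma/3,0,0)\xrightarrow{\ q\ }(0,\sigma/9,0)\xrightarrow{\ p\ }\cdots .
$$
The tight set alternates between $\{1,3\}$ and $\{2,3\}$, the value $z(Q)$ stays at $2$, and the run never ends. The shortcut of Lemma 3.1 still exists, but here it is another optimal solution of the restricted dual.

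## 5 Special Cases

The remarks in this section are not needed for the proof in Sect. 3.

*Degenerate problems.* It is remarked in [4] that an anticycling mechanism can replace nondegeneracy. Lemma 3.1 gives a precise version at once, using the lexicographic idea of Dantzig, Orden and Wolfe [10].

Write $v\prec w$ if $(v^Tb,v_1,\dots,v_m)$ is lexicographically smaller than $(w^Tb,w_1,\dots,w_m)$. Each $\mathrm{DRP}(Q)$ has a greatest feasible solution $w(Q)$ in this order. It is found by maximizing $w^Tb,w_1,\dots,w_m$ in turn, each over the optimal set of the preceding problem. These maxima exist because $w^Tb\le z(Q)$ and $w\le\mathbf 1$.

**Theorem 5.1** *If the direction $w(Q)$ is always chosen in* (b), *then the conclusions of Theorem 3.1 hold for every feasible MOLP, degenerate or not.*

*Proof* Lemma 3.1 gives $w+t(w'-w)\prec w$ with $t>0$, and hence $w(Q')\prec w(Q)$. So again the nodes with children on a branch have distinct tight sets. The rest of the proof of Theorem 3.1 is unchanged. □

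In the example of Sect. 4 this rule selects $w=(-1/2,1/2,1)^T$. One step then makes all dual slacks zero, and the next iteration outputs the optimal solution.

*Overlapping sets.* Formula (4) of [4] can also be read as creating one child for each nonempty set
$$S_j=\{\lambda\in S: j\text{ attains the minimum in (2)}\}.$$
These sets may overlap, and $Q$ then denotes the set of indices that are tight throughout a node. Each node has at most $n$ children. The steps (2) still preserve dual feasibility, although they may be zero for some weights.

Lemma 3.1 remains true. For the child $S_j$ we have $j\in Q'$, so $(w')^Ta_j\le0<w^Ta_j$ and $w'\ne w$. For $i\in Q$ there are two possibilities. Either $w^Ta_i<0$, or $w^Ta_i=0$, in which case $i\in Q'$ and $(w')^Ta_i\le0$. Since also $w,w'\le\mathbf 1$, the point $w+t(w'-w)$ is feasible for $\mathrm{DRP}(Q)$ for small $t>0$. Theorems 3.1 and 5.1 follow as before, with output sets that cover $\bar\Lambda$ instead of partitioning it.

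*No common initial solution.* We never used that $\bar u$ is independent of $\lambda$. If each objective is bounded below on $X$, duality gives vectors $u^i$ with $A^Tu^i\le c^i$. Then $\bar u(\lambda)=\sum_i\lambda_iu^i$ is a valid start on all of $\Lambda$. With this start, both theorems apply to $\bar\Lambda=\Lambda$ whenever every $\mathrm P(\lambda)$ has an optimal solution.

*Representation of the nodes.* An implementation needs a finite description of each node, which is obtained as in [4]. If $u$ is affine on $S$, so are the ratios in (2). On each child, $\varepsilon$ equals one of these ratios, so $u'$ is affine there. The child is cut out of $S$ by the linear equations and inequalities that compare the ratios, and the roots are cut out of $\bar\Lambda$ by linear conditions as well.

## 6 Concluding Remarks

Finiteness of the multiobjective primal-dual simplex algorithm follows from comparing a direction with the shortcut across two steps. The comparison is strict when the restricted dual has a unique best solution, either by nondegeneracy or by the lexicographic rule. Correctness is then complementary slackness.

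The linearity of $c(\lambda)$ plays no part in the proofs of Theorems 3.1 and 5.1. It is needed to compute the weight space decomposition, but not to show that the decomposition is finite.
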